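# Sharp limits for testing the Gaussianity of the noise in noisy observations of a diffusion process

Claude

*Autonomous unpublished manuscript*

**Abstract** A scalar diffusion is observed at times $j\delta$, $j\le N$, with centred i.i.d. errors. We test whether the errors are Gaussian, against $L^2$-separated densities with Sobolev smoothness $s$ and bounded fourth moment. The diffusion has bounded moments and unknown smooth coefficients, with a known bound on the diffusion coefficient. The Gaussian variance lies in a known compact interval. We assume $\delta\to0$, $N\delta\ge1$ and $N=\delta^{-\gamma+o(1)}$. For all $\gamma$ except three boundary values, we find the minimax separation with its exact constant. There are four regimes, with orders
$$N^{-2s/(4s+1)},\qquad \big(\sqrt\delta/\log(1/\delta)\big)^{s/2},\qquad (\delta/N)^{s/(4s+3)},\qquad \big(\delta/\log(1/\delta)\big)^{s/2}.$$
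The lower bounds hold even for a known stationary Ornstein-Uhlenbeck process.

**Keywords:** diffusion process, noisy observations, goodness-of-fit, minimax lower bound, exact constants.

## 1. Introduction

High frequency records of a continuous time process usually contain measurement errors. A standard model for such data is
$$dX_t=b(X_t)dt+\sigma(X_t)dB_t,\tag{1.1}$$
$$Y_j=X_{j\delta}+\varepsilon_j,\qquad j=0,\dots,N,\tag{1.2}$$
where the $\varepsilon_j$ are centred, i.i.d. with density $f$, and independent of $X$.

The classical likelihood theory for this model takes $f$ to be Gaussian (Gloter and Jacod (2001), Reiß (2011)). Favetto (2010) leaves the error law unknown, lets $\delta\to0$ and $N\delta\to\infty$, and builds consistent estimators of the coefficients from local means. His Table 6 compares their behaviour under four error laws. His Lemma 5.1 shows that, if $N\delta^2\to0$, the noise variance is estimated at rate $\sqrt N$, as if the errors were observed. We ask how far this extends from the variance to the shape of the law: how small a departure from Gaussianity can the data reveal?

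Other features of the noise have been studied. Nakakita and Uchida (2018) test for its presence, and Jacod et al. (2017) estimate its moments. The closest work is Chang et al. (2018). They estimate $f$ on a fixed time interval from differences of nearby observations, assuming that its characteristic function is real and has no zeros.

For directly observed errors, the optimal separation has order $N^{-2s/(4s+1)}$ (Ingster (1987)). Exact constants in such problems go back to Ermakov (1990). Butucea (2007) treats testing under convolution with a known i.i.d. noise, and Kotekal and Kundu (2023) test for heteroskedasticity in the presence of a rough mean. To our knowledge, neither the rate nor the constant was known for testing the law of the noise in (1.1)-(1.2).

We determine both, under the assumptions of Section 2. Write $N=\delta^{-\gamma+o(1)}$ with $\gamma\ge1$, and set
$$L=\log(1/\delta),\qquad \gamma_1=\tfrac s2+\tfrac18,\qquad\gamma_2=s-\tfrac14,\qquad\gamma_3=2s+\tfrac12 .$$

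| Regime | Range | Order of the optimal separation |
|---|---|---|
| I | $\gamma<\gamma_1$ | $N^{-2s/(4s+1)}$ |
| II | $\gamma_1<\gamma<\gamma_2$ | $(\sqrt\delta/L)^{s/2}$ |
| III | $\gamma_2<\gamma<\gamma_3$ | $(\delta/N)^{s/(4s+3)}$ |
| IV | $\gamma>\gamma_3$ | $(\delta/L)^{s/2}$ |

Each $\gamma\ge1$ outside $\{\gamma_1,\gamma_2,\gamma_3\}$ belongs to exactly one regime. In I and III we obtain the limit of the minimax risk. In II and IV we locate the constant at which the risk drops from 1 to 0. For smooth alternatives, a longer record first improves the order of the separation, then stops improving it, then improves it again, and then stops again.

Two frequency thresholds explain this. Local means locate $X$ to within $\delta^{1/4}$. Up to frequency about $\delta^{-1/4}$, any two residuals can therefore be compared, which gives about $N^2$ useful pairs. At a higher frequency $\xi$, only observations less than $1/(\xi^2\delta)$ steps apart can be compared. The number of useful pairs falls abruptly, and regime II lasts until $N$ has made up for the loss. Beyond frequency about $\delta^{-1/2}$, even neighbours cannot be compared.

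Weighted quadratic statistics and priors with random signs are classical (Ingster and Suslina (2003)). The use of cosines of nearby differences comes from Chang et al. (2018). The main difficulty here is to bound the second moment of a hidden Markov likelihood ratio, with the exact constant. We reduce it to an exponential functional of a Gaussian autoregression.

Section 2 fixes the setting. Sections 3 and 4 construct tests for the low and the high frequencies. Section 5 states the main theorem and Section 6 illustrates it. Remarks are in Section 7, proofs in Section 8, and auxiliary results in the Appendix.

## 2. Assumptions and Notations

The hidden process is an unknown member of a family $\mathcal X$ of solutions of (1.1).

**(A1)** The functions $b,\sigma$ are $\mathcal C^\infty$ and $|\sigma|\le\lambda$. The number $|b(0)|$ and the supremum norm of each derivative of order at least one are bounded uniformly over $\mathcal X$.

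**(A2)** For every $k$, $\sup_{X\in\mathcal X}\sup_{t\ge0}\mathbb E|X_t|^k<\infty$.

**(A3)** $\mathcal X$ contains the stationary solution of $dX_t=\kappa X_tdt+\lambda dB_t$ for some $\kappa<0$.

**(B)** $\delta=\delta_N\to0$, $N\delta\ge1$, and $(\log N)/L\to\gamma\in[1,\infty)\setminus\{\gamma_1,\gamma_2,\gamma_3\}$.

Fix $s,R>0$, $0<\rho_-\le\rho_+$ and $M>3\rho_+^4$. Let $f_\rho$ be the $\mathcal N(0,\rho^2)$ density and $\mathcal G=\{f_\rho:\rho_-\le\rho\le\rho_+\}$. Put $\nu_\rho=\|f_\rho\|_2^2=1/(2\sqrt\pi\rho)$ and $\nu_-=\nu_{\rho_-}$. The characteristic functions of $f$ and $f_\rho$ are $\varphi$ and $\varphi_\rho$. We also set
$$|g|_s^2=\frac1{2\pi}\int|\xi|^{2s}|\hat g(\xi)|^2d\xi,\qquad\theta_f(\xi)=\frac{|\varphi(\xi)|^2}{2\pi}\mathbf 1_{\{|\xi|>L\}} .$$

Let $\mathcal F$ be the set of centred densities $f$ with fourth moment at most $M$ such that $|f-f_\rho|_s\le R$ for some $f_\rho\in\mathcal G$. Let $\mathcal F(r)$ consist of those at $L^2$ distance at least $r$ from $\mathcal G$. The minimax risk is
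$$\mathcal R_N(r)=\inf_\Psi\Big\{\sup_{X\in\mathcal X,\,f\in\mathcal G}\mathbb P(\Psi=1)+\sup_{X\in\mathcal X,\,f\in\mathcal F(r)}\mathbb P(\Psi=0)\Big\},$$
where $\Psi$ ranges over the tests based on $Y_0,\dots,Y_N$.

We calibrate the separation $r=r_N$ and a cutoff frequency $K$ as follows.

*Regimes I and III.* Take $d=1$ in I and $d=3$ in III. Define
$$K=\Big(\frac{(d+4s)R^2}{d\,r^2}\Big)^{1/(2s)},\qquad p=\frac1{\lambda^2\delta K^2},\qquad P=\begin{cases}N^2/2&\text{in I},\\ Np&\text{in III}.\end{cases}$$
We consider sequences $r$ such that
$$\frac{2\pi P r^4}{\nu_-K}\cdot\frac{d(d+2s)}{d+4s}\longrightarrow u^2,\qquad u\in(0,\infty).\tag{2.1}$$

*Regimes II and IV.* Define
$$K_*^2=\frac{2(\gamma-\gamma_1)L}{\lambda\rho_+\sqrt\delta}\ \text{ in II},\qquad K_*^2=\frac{(\gamma-\gamma_3)L}{\lambda^2\delta}\ \text{ in IV}.$$
For a fixed $t>0$, take
$$r=tRK_*^{-s},\qquad K=t^{-1/(2s)}K_* .\tag{2.2}$$

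In every case $r^2K^{2s}$ is constant and $K=\delta^{-\beta+o(1)}$. The four values of $\beta$ are
$$\frac{2\gamma}{4s+1}<\frac14,\qquad\frac14,\qquad\frac{\gamma+1}{4s+3}\in\Big(\frac14,\frac12\Big),\qquad\frac12 .$$
In particular $2s\beta<\gamma$, so $Nr^2$ grows like a power of $1/\delta$.

Positive constants $c,C$ may change between occurrences. A quantity is *negligible* if it is $O(\delta^A)$ for every $A$. We write $\ell=\lceil L\rceil$, and $\Phi$ is the standard normal distribution function.

## 3. Small time properties of the local differences

We need expansions of characteristic functions that remain accurate when the main term is a power of $\delta$. They are obtained by iterating the Itô formula, as in Kessler (1997).

**Proposition 3.1.** *Assume (A1). Let $W:[0,1]\to[-1,1]$ be measurable, $\Delta\le1$, and $Z=\int_0^\Delta W(t/\Delta)dX_t$ with $X_0=x$. For each integer $J\ge1$ the following hold, with implied constants at most $C(1+|x|)^C$.*

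1. *There are coefficients $c_k$, not depending on $\Delta$, such that*
$$\mathbb Ee^{i\xi Z}=1+\sum_{k=1}^{J-1}c_k\Delta^k+O\big(\Delta^J(1+\xi^2)^J\big).$$
2. *If $\epsilon=\Delta^{1/4}(1+\Delta\xi^2)\le1$, then*
$$\mathbb Ee^{i\xi Z}=e^{-\xi^2\sigma^2(x)\Delta\|W\|_2^2/2}\,(1+O(\epsilon))+O(\epsilon^J).$$

The first expansion removes the diffusion at low frequencies. Fix $J>2\gamma$. Let $\hat\Xi(\xi)$ be the average, over the multiples $j$ of $J\ell^2+1$ with $j+J\ell^2\le N$, of
$$\sum_{k=1}^J(-1)^{k+1}\binom Jk\exp\Big\{i\xi\Big(Y_j-\ell^{-2}\sum_{l=1}^{\ell^2}Y_{j+kl}\Big)\Big\}.$$
Set
$$\Xi_f(\xi)=\varphi(\xi)\varphi(-\xi/\ell^2)^{\ell^2},\qquad\|F\|_*^2=\int_{1/N}^L|F(\xi)|^2\xi^{-3}d\xi .$$
The test $\Psi_0$ rejects when $\min_{f_\rho\in\mathcal G}\|\hat\Xi-\Xi_{f_\rho}\|_*^2>L^4/N$.

**Proposition 3.2.** *Assume (A1), (A2) and (B). Then $\mathbb P(\Psi_0=1)\to0$ uniformly over $X\in\mathcal X$ and $f\in\mathcal G$. Moreover, $\mathbb P(\Psi_0=0)\to0$ uniformly over $X\in\mathcal X$ and the $f\in\mathcal F$ such that*
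$$\min_{f_\rho\in\mathcal G}\int_{-L}^L|\varphi-\varphi_\rho|^2\ge L^{10}/N.\tag{3.1}$$

## 4. Convergence results for pair statistics

For an index set $\mathcal I$, variables $Z_j$ and weights $w_{jk}$, define
$$G_{jk}(y)=\frac1{2\pi}\int_{L<|\xi|\le K}w_{jk}(\xi)\cos(\xi y)\,d\xi,$$
$$\tau^2=\nu_-\sum_{j<k}\|G_{jk}\|_2^2,\qquad T=\frac1\tau\sum_{j<k}G_{jk}(Z_j-Z_k),$$
where the sums run over $\mathcal I$.

In I and II we split the sample. Let $\mathcal J$ be the set of multiples of $\ell$ in I, and the set of non-multiples in II. With $\ell_1=\lceil L/\sqrt\delta\rceil$, let $\mathcal I=\{\ell_1,\dots,N-\ell_1\}\setminus\mathcal J$ and
$$Z_j=Y_j-\sum_{k\in\mathcal J,\,|k-j|\le\ell_1}\pi_{jk}Y_k,\qquad\pi_{jk}\propto e^{-\lambda\sqrt\delta|k-j|/\rho_+},\qquad\sum_k\pi_{jk}=1 .$$
In III and IV, let $\mathcal I=\{0,\dots,N\}$ and $Z_j=Y_j$.

In I and III, fix a nonzero, even, continuous function $h\ge0$ of bounded variation, supported in $[-1,1]$. Put $q=1$ in I. In III put $q(x)=\max(x^2,x_0^2)$, with $x_0\in(0,1)$ fixed. Writing $x=\xi/K$, the weights for $j<k$ are
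$$w_{jk}(\xi)=\begin{cases}h(x)&\text{in I},\\ 1&\text{in II},\\ q(x)h(x)\,e^{-q(x)(k-j)/(2p)}\,\mathbf 1_{\{k-j\le Lp\}}&\text{in III},\\ \mathbf 1_{\{k=j+1\}}&\text{in IV}.\end{cases}$$

**Proposition 4.1.** *Assume (A1), (A2), (B), and either (2.1), or (2.2) with $t>1$. Let $X\in\mathcal X$ and $f\in\mathcal F$ depend on $N$, with $\|f-f_\rho\|_2\to0$ for some $f_\rho\in\mathcal G$. Then*
$$T=\mu+o_P\big(\sqrt{1+|\mu|}\big)+T_2,\qquad T_2\xrightarrow{\mathcal L}\mathcal N(0,\rho_-/\rho).$$
*The random variable $\mu$ tends to 0 if $f\in\mathcal G$ for all $N$. In general, with probability tending to one,*
$$\mu\ge(1-o(1))\Big(\frac{2\pi P}{\nu_-K\int qh^2}\Big)^{1/2}\int\theta_f(\xi)h(\xi/K)\,d\xi\qquad\text{in I and III},\tag{4.1}$$
$$\mu\ge\delta^{-c}\,r^{-2}\int_{-K}^K\theta_f\qquad\text{in II and IV}.\tag{4.2}$$

## 5. Minimax testing of the noise distribution

### 5.1. The exact separation

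**Theorem 5.1.** *Assume (A1)-(A3) and (B).*

1. *In regimes I and III, if $r$ satisfies (2.1), then $\mathcal R_N(r)\to2\Phi(-u/2)$.*
2. *In regimes II and IV, $\mathcal R_N(tRK_*^{-s})$ tends to 1 if $t<1$ and to 0 if $t>1$.*

*In regime I, the limit is unchanged if $X$ is also observed. In regimes II-IV, it is unchanged if the alternatives are restricted to symmetric densities with moments of all orders.*

The family $\mathcal X$ may consist of the single process in (A3). Knowing the coefficients of that process therefore does not improve the minimax constant.

### 5.2. Least favourable alternatives

Take $\rho=\rho_+$ in II and $\rho=\rho_-$ otherwise. Let $\psi\ge0$ be even, Lipschitz and supported in $\{x_0\le|x|\le1\}$, with
$$\int\psi>1,\qquad r^2K^{2s}\int|x|^{2s}\psi(x)dx<R^2 .\tag{5.1}$$
Define
$$\xi_k=\frac kL,\qquad\alpha_k^2=\frac{r^2\psi(\xi_k/K)}{\nu_\rho KL},\qquad g_z(y)=2\,\mathrm{Re}\sum_{k\ge1}\alpha_kz_ke^{i\xi_ky}.$$
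The $z_k$ are independent. They are uniform on $\{(\pm1\pm i)/\sqrt2\}$ in I, and on $\{\pm1\}$ otherwise.

In I and III, set $h=\psi/|x|^{d-1}$ and
$$u_\psi^2=u^2\,\frac{d+4s}{d(d+2s)}\int\psi h .$$
In II and IV, take $t<1$, require $x_0>t^{1/(2s)}$, and set $u_\psi=0$. The requirement means that $x_0K/K_*$ is a constant larger than one.

**Proposition 5.1.** *Assume (B), and (2.1) or (2.2). Let $X$ be the process in (A3), and let $\mathbb E_0$ correspond to the noise density $f_\rho$. There are sets $\Omega_N$ of values of $z$, with probability tending to one, and densities $f_z\in\mathcal F(r)$ for $z\in\Omega_N$, with the following properties.*

1. *Uniformly on $\Omega_N$, $\|g_z\|_\infty\to0$, $\|f_z-f_\rho\|_2\to0$, and $\|f_z-f_\rho(1+g_z)\|_1$ is negligible. In I and III, $\int\theta_{f_z}(\xi)h(\xi/K)d\xi\sim r^2\int\psi h$. The $f_z$ have Gaussian tails, and are symmetric in II-IV.*
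2. *Let $F(\varepsilon)$ be the average over $z\in\Omega_N$ of $\prod_j(1+g_z(\varepsilon_j))$, and let $\Lambda=\mathbb E_0(F\mid Y)$. Then $\limsup\mathbb E_0\Lambda^2\le e^{u_\psi^2}$. In I this also holds with $F$ in place of $\Lambda$.*

## 6. Examples

### 6.1. A fixed time interval

Let $\delta=1/N$, so that $\gamma=1$. All four regimes occur as $s$ varies.

| Smoothness | Order of the optimal separation |
|---|---|
| $s>7/4$ | $N^{-2s/(4s+1)}$ |
| $5/4<s<7/4$ | $N^{-s/4}(\log N)^{-s/2}$ |
| $1/4<s<5/4$ | $N^{-2s/(4s+3)}$ |
| $s<1/4$ | $(N\log N)^{-s/2}$ |

In the first row the hidden diffusion costs nothing, even in the constant. In the other rows it costs a power of $N$.

### 6.2. A growing time interval

Let $s=2$. The rate for directly observed errors holds until the horizon $N\delta$ reaches about $\delta^{-1/8}$. The separation then remains of order $\sqrt\delta/L$ up to horizon $\delta^{-3/4}$. It decreases like $(\delta/N)^{2/11}$ up to horizon $\delta^{-7/2}$, and is of order $\delta/L$ for every longer polynomial horizon.

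## 7. Concluding remarks

Residuals from local means over about $\delta^{-1/2}$ observations give an optimal test in regimes I and II. This is the block size $\alpha=2$ of Favetto (2010). In regimes III and IV, the high frequency part of our test uses only differences of raw observations.

We have not treated the three boundary values of $\gamma$, or adaptation to $s$, $R$ and $\lambda$. Assumption (A1) is stronger than the corresponding assumption of Favetto (2010). The lower bound relies on the null law being Gaussian, and we make no claim for other null laws.

## 8. Proofs

**Proof of Proposition 3.1.** Write $W_t=W(t/\Delta)$ and $Z_t=\int_0^tW_vdX_v$. Take $\varsigma=0$ for part 1 and $\varsigma=\sigma^2(x)$ for part 2. Set
$$E_t=\exp\Big(i\xi Z_t+\frac{\varsigma\xi^2}2\int_0^tW_v^2dv\Big),$$
$$\mathcal A_t=\Big(\frac{\sigma^2}2\partial^2+b\partial\Big)+i\xi W_t(b+\sigma^2\partial)-\frac{\xi^2W_t^2}2(\sigma^2-\varsigma).$$
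For smooth $F$ whose derivatives have polynomial growth, the Itô formula gives
$$\mathbb E[E_tF(X_t)]=F(x)+\int_0^t\mathbb E[E_v\,\mathcal A_vF(X_v)]dv .$$
Iterating, with integrals over $0<t_k<\dots<t_1<\Delta$,
$$\mathbb EE_\Delta=1+\sum_{k=1}^{J-1}\int(\mathcal A_{t_k}\cdots\mathcal A_{t_1}1)(x)\,dt+\int\mathbb E\big[E_{t_J}(\mathcal A_{t_J}\cdots\mathcal A_{t_1}1)(X_{t_J})\big]dt .$$
Part 1 follows by rescaling time.

For part 2, expand a product of $k$ operators. Consider a term that uses the three summands of $\mathcal A$ respectively $n_0,n_1,n_2$ times. Its coefficient is $O(|\xi|^{n_1+2n_2})$. The resulting function vanishes at $x$ to order at least $j=(n_2-n_1-2n_0)_+$. All $L^m$ norms of $X_t-x$ are $O(\sqrt t(1+|x|))$. Hence, apart from the factor $E_{t_J}$, the term is of order at most
$$\Delta^{k+j/2}|\xi|^{n_1+2n_2}\le(1+\Delta\xi^2)^k\Delta^{\max(n_1+2n_0,\,n_2)/2}\le\epsilon^k .$$
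Finally $|E_t|$ is deterministic and nondecreasing. Dividing by $|E_\Delta|$ gives part 2. □

**Proof of Proposition 3.2.** Let $\mathcal H_j=\sigma(X_t,\,t\le j\delta;\ \varepsilon_k,\,k<j)$. The binomial weights sum to one and annihilate $k,\dots,k^{J-1}$. By Proposition 3.1(1) with $\Delta=k\ell^2\delta$, the $j$-th summand of $\hat\Xi(\xi)$ has $\mathcal H_j$-conditional mean $\Xi_f(\xi)$, up to an error whose $L^2$ norm is $O((\delta L^4)^J)=O(N^{-2})$.

Each summand differs from 1 by $O(|\xi|)$ in $L^2$. The conditionally centred summands are martingale differences, and their number is of order $N/L^2$. Therefore $\mathbb E|\hat\Xi-\Xi_f|^2\le C\xi^2L^2/N$ on $[1/N,L]$, and
$$\mathbb E\|\hat\Xi-\Xi_f\|_*^2\le CL^3/N .$$
This proves the first claim. For the second, it suffices to show that $\|\Xi_f-\Xi_{f_\rho}\|_*^2\le4L^4/N$ contradicts (3.1) for large $N$.

On a fixed interval $[-c,c]$, the function $\eta(\xi)=(\log\varphi(\xi)-\log\varphi_\rho(\xi))/\xi$ is well defined. It satisfies $|\eta(-\xi)|=|\eta(\xi)|\le C|\xi|$, and
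$$\log\Xi_f(\xi)-\log\Xi_{f_\rho}(\xi)=\xi\big(\eta(\xi)-\eta(-\xi/\ell^2)\big).$$
Thus $|\eta(\xi)|\le|\eta(\xi/\ell^2)|+C|\Xi_f-\Xi_{f_\rho}|(\xi)/\xi$ for $0<\xi\le c$. Iterate until the argument falls below $1/N$, which takes at most $CL$ steps. Since $d\xi/\xi$ is invariant under dilation,
$$\int_0^c|\eta|^2\,d\xi/\xi\le CL^6/N .$$
For $|\xi|\le L$, the factor $\varphi(-\xi/\ell^2)^{\ell^2}=\varphi_\rho(\xi/\ell^2)^{\ell^2}e^{-\xi\eta(-\xi/\ell^2)}$ is bounded away from zero. Hence
$$|\varphi-\varphi_\rho|(\xi)\le C|\Xi_f-\Xi_{f_\rho}|(\xi)+C|\xi\,\eta(\xi/\ell^2)| .$$
Integration gives $\int_{-L}^L|\varphi-\varphi_\rho|^2\le CL^9/N$. □

**Proof of Proposition 4.1.** For $j\in\mathcal I$, write $Z_j=\varepsilon_j+e_j$. The $e_j$ are measurable with respect to $\mathcal E=\sigma(X;\ \varepsilon_k,\,k\notin\mathcal I)$. Extend $w_{jk}$ symmetrically in $(j,k)$, and by zero outside $\{L<|\xi|\le K\}$.

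Conditionally on $\mathcal E$, take the Hoeffding decomposition $T=\mu+T_1+T_2$ into mean, linear part and degenerate part. Then
$$\mu=\frac1\tau\int\theta_f\,m,\qquad m(\xi)=\sum_{j<k}w_{jk}(\xi)\cos\xi(e_j-e_k).$$
If $f\in\mathcal G$, then $\theta_f$ is negligible, and so is $\mu$.

Let $n=|\mathcal I|$, and let $D\le n$ be the largest number of nonzero weights sharing an index. Direct summation gives
$$\tau^2\sim\frac{\nu_-PK}{2\pi}\int qh^2\ \text{ in I and III},\qquad\tau^2\asymp n^2K\ \text{ in II},\qquad\tau^2\asymp NK\ \text{ in IV}.\tag{8.1}$$
In all cases $\tau^2\ge c\,nDK/L$.

*Step 1: the mean.* We claim that, with probability tending to one, for all $L<|\xi|\le K$,
$$m(\xi)\ge\begin{cases}(1-o(1))P\,h(\xi/K)&\text{in I and III},\\ N^2\delta^{t^{-1/s}(\gamma-\gamma_1)+o(1)}&\text{in II},\\ N\delta^{t^{-1/s}(\gamma-\gamma_3)/2+o(1)}&\text{in IV}.\end{cases}\tag{8.2}$$
With (8.1), this gives (4.1). It also gives (4.2), since $mr^2/\tau$ is then at least $\delta^{-(1-t^{-1/s})(\gamma-\gamma_1)+o(1)}$ in II, and at least $\delta^{-(1-t^{-1/s})(\gamma-\gamma_3)/2+o(1)}$ in IV.

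In I and II the weights have a common value $w$, and $2m=w(|\sum_je^{i\xi e_j}|^2-n)$. In I, $\mathbb Ee_j^2\le CL\sqrt\delta$ and $\beta<1/4$. Hence $K\sum_j|e_j|=o_P(n)$, which proves (8.2) in that regime.

The other regimes use two facts.

(a) By (A2), for each $\epsilon>0$, $\max_j|X_{j\delta}|\le\delta^{-\epsilon}$ with probability tending to one. Choose first $J$ large and then $\epsilon$ small. For $\Delta\le3L\sqrt\delta$ and $\Delta\xi^2\le CL^2$, Proposition 3.1(2) then holds at all these starting points with relative error $O(\delta^{1/20})$ and additive error $O(1/N)$.

(b) Suppose that $U_j$ is $\mathcal H_{j+H}$-measurable and bounded in $L^1$. With probability tending to one,
$$\sup_{|\xi|\le K}\Big|\sum_j\big(e^{i\xi U_j}-\mathbb E(e^{i\xi U_j}\mid\mathcal H_j)\big)\Big|\le CL\sqrt{NH}.$$
To see this, split the sum into $H$ martingales and apply the Azuma-Hoeffding inequality on a polynomially fine grid of frequencies. Each failure probability is $O(e^{-cL^2})$, so the bound holds simultaneously for polynomially many such families.

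In II, $e_j$ is the sum of $-\sum_k\pi_{jk}\varepsilon_k$ and an integral as in Proposition 3.1, with $\Delta=2\ell_1\delta$. Summing geometric series,
$$\sum_k\pi_{jk}^2\sim\frac{\lambda\sqrt\delta}{4\rho_+},\qquad\Delta\|W\|_2^2\sim\frac{\rho_+\sqrt\delta}{4\lambda},\qquad K^3\sum_k\pi_{jk}^3\to0 .$$
The variance of $f$ tends to $\rho^2\le\rho_+^2$, because of the fourth moment bound. By (a) and a Taylor expansion of $\log\varphi$,
$$\mathrm{Re}\,\mathbb E(e^{i\xi e_j}\mid\mathcal H_{j-\ell_1})\ge\tfrac12e^{-(1+o(1))K^2\lambda\rho_+\sqrt\delta/4}=\delta^{t^{-1/s}(\gamma-\gamma_1)/2+o(1)} .$$
The fluctuation in (b), divided by $n$, is $\delta^{(\gamma-1/2)/2+o(1)}$. This is of smaller order, because $\gamma_1>1/2$ in regime II. So (8.2) holds in II.

In III, (a) and (b) show that, for each lag $l\le Lp$, the average over $j$ of $\cos\xi(X_{(j+l)\delta}-X_{j\delta})$ is at least $e^{-x^2l/(2p)}-\delta^c$. Multiply by the weights, sum over $l$, and use $x^2\le q(x)$ to get (8.2).

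In IV, the same average at lag one is at least $\frac12e^{-K^2\lambda^2\delta/2}-CL/\sqrt N$. The first term dominates, which gives (8.2).

*Step 2: the linear part.* On $\mathcal F$ we have $\int(1+|\xi|)^{2s}|\varphi|^2\le C$. By the Cauchy-Schwarz inequality,
$$B_K:=\frac1{2\pi}\int_{-2K}^{2K}|\varphi|\le CK^{1/2-c}.$$
By the Parseval identity, every $H\in L^2$ with spectrum in $[-K,K]$ satisfies
$$\int|H|^2f\le B_K\|H\|_2^2 .\tag{8.3}$$
Consequently
$$\mathrm{Var}(T_1\mid\mathcal E)\le\frac{B_K}{\tau^2}\int\theta_f(\xi)\sum_j\Big|\sum_{k\ne j}w_{jk}(\xi)e^{i\xi e_k}\Big|^2d\xi .$$
On the event (8.2), the sum over $j$ is at most $CD(m+n)$. In I and II this follows from the formula for $2m$ above. In III the sum is at most $CNp^2h^2$, and in IV it is at most $4n$. Hence
$$\mathrm{Var}(T_1\mid\mathcal E)\le CB_KD\tau^{-2}(\tau\mu+n)\le CLK^{-c}(\mu+1).$$

*Step 3: the degenerate part.* Let $\check f(y)=f(-y)$. Then
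$$\mathbb E\big(G_{jk}(Z_j-Z_k)^2\mid\mathcal E\big)=\int G_{jk}^2(y)\,(f*\check f)(y-e_j+e_k)\,dy .$$
The function $f*\check f$ converges uniformly to $f_\rho*f_\rho$, whose value at 0 is $\nu_\rho$. Fix $\epsilon>0$. Three estimates control the errors.

- The weights have uniformly bounded variation, so $|G_{jk}(y)|\le C/|y|$ and $\int_{|y|>\epsilon}G_{jk}^2\le C/\epsilon$.
- For pairs with nonzero weight, $\mathbb E(e_j-e_k)^2\le\delta^c$. So only a fraction $O_P(\delta^c)$ of them have $|e_j-e_k|>\epsilon$.
- By (8.3), passing to the degenerate part changes each second moment by $O(B_K)$.

Since $\tau^2\ge c\,nDK/L$, we obtain $\mathrm{Var}(T_2\mid\mathcal E)\to\nu_\rho/\nu_-=\rho_-/\rho$ in probability.

Each degenerate kernel has supremum norm $O(K)$ and second moment $O(K)$. By (8.3) and duality, its operator norm on $L^2(f)$ is $O(B_K)$. The expectation of a product along a four-cycle is the trace of a product of four such operators, so it is $O(B_K^2K)$. The three sums in Lemma A.1 are therefore
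$$O(nDK^3),\qquad O(nD^2K^3),\qquad O(nD^3B_K^2K).$$
All are $o(\tau^4)$. Lemma A.1, applied conditionally on $\mathcal E$, completes the proof. □

**Proof of Proposition 5.1.** Write $[\![\zeta]\!]=\inf\{y>0:\mathbb Ee^{|\zeta|^2/y^2}\le2\}$ for the sub-Gaussian norm. We use repeatedly that $\mathbb Ee^{|\zeta\zeta'|}\to1$ whenever $[\![\zeta]\!][\![\zeta']\!]\to0$.

*Step 1: the alternatives.* By Lemma A.2, $[\![\|g_z\|_\infty]\!]\le Cr\sqrt L$.

Let $\chi$ be $1$, $|x|^{2s}$ or, in I and III, $h$. The quantity
$$\frac1{2\pi}\int\chi(\xi/K)\,|\widehat{f_\rho g_z}(\xi)|^2d\xi$$
is a quadratic form in independent signs, with mean $(1+o(1))r^2\int\psi\chi$. The coefficient of a pair $(k,l)$ is $O(\alpha_k\alpha_le^{-\rho^2(\xi_k-\xi_l)^2/4})$, so the variance is $O(r^4/K)$. Let $\Omega_N$ be the set where $\|g_z\|_\infty\le\sqrt r$ and these forms lie within $r^2K^{-1/4}$ of their means.

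Put $f_z(y)=f_\rho(y)(1+g_z(y)-c_0-c_1\sin y)$, with $c_0,c_1$ chosen to give mass one and mean zero. Both are $O(e^{-cK^2})$, and $c_1=0$ when $g_z$ is even. The fourth moment of $f_z$ tends to $3\rho^4<M$.

The transform of $f_\rho g_z$ is negligible on $[-L,L]$, while the transforms of the members of $\mathcal G$ are negligible outside that interval. So (5.1) gives $f_z\in\mathcal F(r)$ for large $N$, and part 1 follows.

*Step 2: two copies of the noise.* A stationary Gaussian autoregression on $\{0,\dots,N\}$, with coefficient $a$ and innovation variance $v$, has precision form
$$\frac av\sum_j(y_{j+1}-y_j)^2+\frac{(1-a)^2}v\sum_jy_j^2+\frac{a(1-a)}v(y_0^2+y_N^2).\tag{8.4}$$
The sampled Ornstein-Uhlenbeck process has this form, with $a_0=e^{\kappa\delta}$ and $v_0\sim\lambda^2\delta$. Let $\Sigma$ be its covariance. Under $\mathbb P_0$, given $Y$, the vector $\varepsilon$ is Gaussian with covariance $(\Sigma^{-1}+\rho^{-2}I)^{-1}$.

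Choose $0<a<a_0$ and $v=av_0/a_0$ such that
$$\Gamma^{-1}:=\frac{(1-a)^2}v\ge\frac{(1-a_0)^2}{v_0}+\rho^{-2}.\tag{8.5}$$
Let $V=v/(1-a^2)$ and $\Sigma'=(Va^{|j-j'|})_{j,j'}$. By (8.4),
$$\Sigma'\le(\Sigma^{-1}+\rho^{-2}I)^{-1},\qquad\|\Sigma'\|_{op}\le\Gamma\le\rho^2 .$$
In regime I we take instead $\Sigma'=0$ and $\Gamma=0$.

We can thus write $\varepsilon=\varepsilon^{(0)}+\varepsilon^{(1)}$, with $\varepsilon^{(1)}\sim\mathcal N(0,\Sigma')$ independent of $(\varepsilon^{(0)},Y)$. Let $\varepsilon'$ be obtained by resampling $\varepsilon^{(1)}$. The Jensen inequality gives
$$\mathbb E_0\Lambda^2\le\mathbb E[F(\varepsilon)F(\varepsilon')].$$
In I the right side equals $\mathbb E_0F^2$.

The vectors $\varepsilon,\varepsilon'$ have covariance $\rho^2I$ and cross-covariance $\rho^2I-\Sigma'$. So they have the joint law of $(\zeta+A,\zeta+A')$, where $A=S+U/2$, $A'=S-U/2$, and
$$\zeta\sim\mathcal N\big(0,(\rho^2-\Gamma/2)I\big),\qquad S\sim\mathcal N\big(0,(\Gamma I-\Sigma')/2\big),\qquad U\sim\mathcal N(0,2\Sigma')$$
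are independent. The covariance of $(A,A')$ has operator norm at most $\Gamma$.

We integrate out $\zeta$ one coordinate at a time. All frequencies of $g_z$ are at least $x_0K$, so
$$\mathbb E\big[(1+g_z(\zeta_j+y))(1+g_{z'}(\zeta_j+y'))\big]=1+\mathsf c(y,y')+O(e^{-cK^2}),$$
where
$$\mathsf c(y,y')=2\,\mathrm{Re}\sum_{k,l\ge1}\alpha_k\alpha_lz_k\bar z'_l\,e^{-(\rho^2-\Gamma/2)(\xi_k-\xi_l)^2/2}\,e^{i(\xi_ky-\xi_ly')}.\tag{8.6}$$

Let $\tilde{\mathsf c}$ be obtained from (8.6) by inserting deterministic multipliers of modulus at most one. Then
$$\|\tilde{\mathsf c}\|_\infty\le CLr^2,\qquad[\![\|\tilde{\mathsf c}\|_\infty]\!]\le CLr^2/\sqrt K .\tag{8.7}$$
Indeed, on each diagonal $k-l=\text{constant}$, the sum is, up to a phase, a trigonometric polynomial in $(y-y')/L$. It has at most $KL$ coefficients, each $O(r^2/(KL))$, which are independent and centred given $z'$. Apply Lemma A.2, and note that the Gaussian weights of the diagonals sum to $O(L)$.

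Since $\|\mathsf c\|_\infty\to0$, all factors below are positive and we may drop the restriction to $\Omega_N$. With $z,z'$ independent,
$$\mathbb E[F(\varepsilon)F(\varepsilon')]\le(1+o(1))\,\mathbb E\prod_j\big(1+\mathsf c(A_j,A'_j)\big)\le(1+o(1))\,\mathbb Ee^Q,\tag{8.8}$$
where $Q=\sum_j\mathsf c(A_j,A'_j)$. Note also that
$$\xi_kA_j-\xi_lA'_j=(\xi_k-\xi_l)S_j+\bar\xi_{kl}U_j,\qquad\bar\xi_{kl}=\frac{\xi_k+\xi_l}2\in[x_0K,K].$$

*Step 3: regime I.* Here $Q=(N+1)\mathsf c(0,0)$ is a bilinear form in two vectors of signs. By the Schur test, its operator norm is $O(Nr^2/K)=O(K^{-1/2})$. Since $\int e^{-\rho^2y^2}dy=2\pi\nu_\rho$, a Riemann sum gives
$$\mathbb EQ^2\sim2N^2\sum_{k,l\ge1}\alpha_k^2\alpha_l^2e^{-\rho^2(\xi_k-\xi_l)^2}\sim\frac{2\pi N^2r^4}{\nu_-K}\int\psi^2\longrightarrow2u_\psi^2 .$$
Integrate over $z$ using $\cosh y\le e^{y^2/2}$, then over $z'$ using Lemma A.3. This yields $\limsup\mathbb Ee^Q\le e^{u_\psi^2}$.

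*Step 4: regime II.* Take equality in (8.5). Then $1-a\sim\lambda\sqrt\delta/\rho$ and $V\sim\lambda\rho\sqrt\delta/2$. By the first bound of Lemma A.4,
$$\log\mathbb E(e^Q\mid z,z')\le\mathbb E(Q\mid z,z')+CN\|\nabla\mathsf c\|_\infty^2 .$$
By (8.7),
$$[\![\mathbb E(Q\mid z,z')]\!]\le CLNr^2K^{-1/2}e^{-Vx_0^2K^2}=\delta^{((x_0K/K_*)^2-1)(\gamma-\gamma_1)+o(1)}\to0,$$
$$N[\![\|\nabla\mathsf c\|_\infty]\!]^2\le CL^2NKr^4=\delta^{\gamma_2-\gamma+o(1)}\to0 .$$
The Cauchy-Schwarz inequality gives $\limsup\mathbb Ee^Q\le1$.

*Step 5: regime III.* Fix $0<\epsilon<\min(1/40,\,2\beta-1/2)$ and take $1-a=\delta^\epsilon/p$. Then
$$K^2V\sim\delta^{-\epsilon}/2,\qquad\Gamma\sim\delta^{-2\epsilon}p/K^2\to0,$$
so (8.5) holds. Let $Q_2=\mathbb E(Q^2\mid z,z')$. The conditional mean of $Q$ is negligible, since each term contains $e^{-V\bar\xi_{kl}^2}$. The second bound of Lemma A.4 gives
$$\log\mathbb E(e^Q\mid z,z')\le o(1)+\tfrac12Q_2+C\Gamma^2N\|\nabla^2\mathsf c\|_\infty\|\nabla\mathsf c\|_\infty^2 .\tag{8.9}$$
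By (2.1), $Npr^4\asymp K$. Hence $pr^2\asymp(KN\delta)^{-1/2}=O(\delta^{1/8})$, and (8.7) gives
$$\Gamma\|\nabla^2\mathsf c\|_\infty\le CL\delta^{1/8-2\epsilon},\qquad\Gamma N[\![\|\nabla\mathsf c\|_\infty]\!]^2\le CL^2\delta^{-2\epsilon}.$$
Every fixed exponential moment of the last term in (8.9) therefore tends to one. By the Cauchy-Schwarz inequality, it suffices to prove $\limsup\mathbb Ee^{Q_2}\le e^{2u_\psi^2}$.

We have
$$\mathbb Ee^{i\xi U_j-i\xi'U_{j'}}=\exp\big\{-V(\xi-\xi')^2-2V\xi\xi'(1-a^{|j-j'|})\big\}.\tag{8.10}$$
For $l\le pL^2$, $2VK^2(1-a^l)=(1+o(1))l/p$, and larger lags contribute negligibly below. So, uniformly for $x\in[x_0,1]$,
$$\sum_{j,j'}e^{-2Vx^2K^2(1-a^{|j-j'|})}\le(2+o(1))Np/x^2 .\tag{8.11}$$

Let $M_{kl}=\sum_je^{i(\xi_kA_j-\xi_lA_j')}$. Since $S$ and $U$ are independent, $\mathbb E|M_{kl}|^2$ is bounded by (8.11) with $x=\bar\xi_{kl}/K$, and $\mathbb EM_{kl}^2$ is negligible. The products $z_kz_l'$ are orthonormal, so
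$$\mathbb EQ_2\le o(1)+2\sum_{k,l\ge1}\alpha_k^2\alpha_l^2e^{-(\rho^2-\Gamma/2)(\xi_k-\xi_l)^2}\,\mathbb E|M_{kl}|^2\le\frac{4\pi Npr^4}{\nu_-K}\int\frac{\psi^2}{x^2}+o(1).$$
The right side tends to $2u_\psi^2$.

For fixed $z'$, $Q_2$ is a nonnegative quadratic form in $z$. To bound its operator norm, replace $z$ by a real unit vector and consider one diagonal of (8.6), without its Gaussian weight. By (8.10), (8.11) and the Schur test, its contribution to $Q$ has second moment at most
$$C\Big(\frac{r^2}{KL}\Big)^2\cdot\frac L{\sqrt V}\cdot Np .$$
Summing the $L^2$ norms over the diagonals, the operator norm is at most $CL/(K\sqrt V)\to0$, uniformly in $z'$.

By Lemma A.3, $\mathbb E(e^{Q_2}\mid z')\le\exp\{(1+o(1))\mathbb E(Q_2\mid z')\}$. By symmetry, $\mathbb E(Q_2\mid z')$ is an average of quadratic forms in $z'$ with the same norm bound. A second use of Lemma A.3 gives $\mathbb Ee^{Q_2}\le\exp\{(1+o(1))\mathbb EQ_2\}$, as required.

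*Step 6: regime IV.* Take equality in (8.5), and bound the product in (8.8) directly. Condition on $z,z',S$ and put $\mathsf c_j(y)=\mathsf c(S_j+y/2,S_j-y/2)$. The transition operator $\Pi$ of $U$ satisfies
$$\Pi^le^{i\xi y}=e^{-\xi^2V(1-a^{2l})}e^{i\xi a^ly}.$$
Moreover $V(1-a^2)=v\sim\lambda^2\delta$, $V(1-a^{2l})\ge cv\min(l,\delta^{-1/2})$, and $K^2v\asymp L$. Hence
$$\sum_{l=1}^Ne^{-x_0^2K^2V(1-a^{2l})}\le Ce^{-x_0^2K^2v}.$$

Define $\omega_j=\sum_{l=1}^{N-j}\Pi^l\mathsf c_{j+l}$. By (8.7), $\max_j\|\omega_j\|_\infty\le\bar\omega$ for a variable $\bar\omega$ that depends only on $(z,z')$ and satisfies
$$\bar\omega\le CLr^2,\qquad[\![\bar\omega]\!]\le CLr^2K^{-1/2}e^{-x_0^2K^2v}.$$
Since $\omega_{j-1}=\Pi(\mathsf c_j+\omega_j)$,
$$\Pi\big[(1+\mathsf c_j)(1+\omega_j)\big]=1+\omega_{j-1}+\Pi(\mathsf c_j\omega_j)\le(1+\omega_{j-1})(1+2\|\mathsf c\|_\infty\bar\omega).$$
Backward induction from $\omega_N=0$ bounds the conditional expectation of the product by $(1+o(1))\exp(2N\|\mathsf c\|_\infty\bar\omega)$. Finally,
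$$N[\![\|\mathsf c\|_\infty]\!][\![\bar\omega]\!]\le CL^2Nr^4K^{-1}e^{-x_0^2K^2v}=\delta^{((x_0K/K_*)^2-1)(\gamma-\gamma_3)+o(1)}\to0 .$$
Hence $\limsup\mathbb E_0\Lambda^2\le1$. □

**Proof of Theorem 5.1.** *Upper bounds.* In I and III take $h=(1-|x|^{2s})_+$, for which
$$\int|x|^{d-1}h^2=\frac{16s^2}{d(d+2s)(d+4s)}.\tag{8.12}$$
Set $u'=u\,(\int|x|^{d-1}h^2/\int qh^2)^{1/2}$. Reject if $\Psi_0=1$ or $T>u'/2$. In II and IV, with $t>1$, reject if $\Psi_0=1$ or $T>L$.

It suffices to consider arbitrary sequences of processes and densities, and we may pass to subsequences. Under the null we may assume that $\rho$ converges. By Propositions 3.2 and 4.1, the limiting error is at most $\Phi(-u'/2)$ in I and III, and is zero in II and IV.

Now let $f\in\mathcal F(r)$. If (3.1) holds along the subsequence, $\Psi_0$ rejects with probability tending to one. Otherwise, since $L^{10}/N=o(r^2)$,
$$\int\theta_f\ge(1-o(1))r^2,\qquad\int|\xi|^{2s}\theta_f\le R^2+o(1),$$
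and $f$ converges in $L^2$ to a member of $\mathcal G$ along a further subsequence. It follows that
$$\int\theta_f(\xi)(1-|\xi/K|^{2s})_+d\xi\ge r^2-R^2K^{-2s}-o(r^2).$$

In I and III the right side is equivalent to $4sr^2/(d+4s)$. By (4.1), (8.12) and (2.1), $\mu\ge u'-o_P(1)$, so the limiting error is at most $\Phi(-u'/2)$. In I we have $u'=u$, and in III $u'\to u$ as $x_0\to0$.

In II and IV the right side is equivalent to $(1-1/t)r^2$. By (4.2), $T/L\to\infty$ in probability.

*Lower bounds.* Mix the laws of $Y$ under $f_z$ uniformly over $z\in\Omega_N$. By Proposition 5.1, this mixture is within $o(1)$ of $\Lambda\,d\mathbb P_0$ in total variation. Hence $\mathbb E_0\Lambda\to1$ and
$$\mathcal R_N(r)\ge\mathbb E_0\min(\Lambda,1)-o(1).$$

In II and IV with $t<1$, we have $r^2K^{2s}=tR^2$. Any $\psi$ with $1<\int\psi<1/t$ and $x_0>t^{1/(2s)}$ is admissible. Then $\Lambda\to1$ in $L^2$, and $\mathcal R_N(r)\to1$.

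In I and III, build $T$ with $h=\psi/|x|^{d-1}$, so that $\int qh^2=\int\psi h$. By Propositions 4.1 and 5.1(1), $T\to\mathcal N(0,1)$ under $\mathbb P_0$. Under the mixture, they give $\liminf\mathbb P(T>y)\ge\Phi(u_\psi-y)$ for all $y$.

For $H>0$, put $\Lambda_H=\min(e^{u_\psi T-u_\psi^2/2},H)$, a bounded increasing function of $T$. Expand the square and use Proposition 5.1(2). With $\zeta\sim\mathcal N(0,1)$,
$$\limsup_N\mathbb E_0(\Lambda-\Lambda_H)^2\le2e^{u_\psi^2}-2\,\mathbb E\min\big(e^{u_\psi\zeta+u_\psi^2/2},H\big).$$
The right side tends to zero as $H\to\infty$. Therefore
$$\mathbb E_0\min(\Lambda,1)\to\mathbb E\min\big(e^{u_\psi\zeta-u_\psi^2/2},1\big)=2\Phi(-u_\psi/2).$$
In I, the same argument with $F$ in place of $\Lambda$ covers tests that also observe $X$.

It remains to choose $\psi$. Let $\psi_*$ be the probability density proportional to $|x|^{d-1}(1-|x|^{2s})_+$. Then
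$$\int|x|^{2s}\psi_*=\frac d{d+4s},\qquad\int\frac{\psi_*^2}{|x|^{d-1}}=\frac{d(d+2s)}{d+4s}.$$
So $\psi_*$ gives equality in both parts of (5.1), and $u_{\psi_*}=u$. Contract it slightly, multiply it by a constant slightly above one, and cut it off smoothly near zero. This produces admissible functions $\psi$ with $u_\psi$ arbitrarily close to $u$. □

## Appendix

The first lemma is Proposition 3.2 of de Jong (1987).

**Lemma A.1.** *Let $\varepsilon_j$ be independent. Let $W_{jk}=W_{kj}$ be a function of $(\varepsilon_j,\varepsilon_k)$ with zero conditional mean given either variable. Let $\varsigma^2$ be the variance of $\sum_{j<k}W_{jk}$. Suppose that the sums over distinct indices*
$$\sum\mathbb EW_{jk}^4,\qquad\sum\mathbb EW_{jk}^2W_{jl}^2,\qquad\sum|\mathbb EW_{jk}W_{kl}W_{lm}W_{mj}|$$
*are $o(\varsigma^4)$. Then $\varsigma^{-1}\sum_{j<k}W_{jk}\to\mathcal N(0,1)$ in law.*

The next two lemmas are standard.

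**Lemma A.2.** *If $\zeta_1,\dots,\zeta_n$ are independent centred complex variables with $|\zeta_k|\le a_k$, then*
$$\Big[\!\Big[\sup_y\Big|\sum_k\zeta_ke^{iky}\Big|\Big]\!\Big]\le C\Big(\log(2n)\sum_ka_k^2\Big)^{1/2}.$$

*Proof.* By Bernstein's inequality for trigonometric polynomials, the supremum is at most twice the maximum over $Cn$ equidistant points. Apply the Hoeffding inequality at each point. □

**Lemma A.3.** *Let $z$ be a vector of independent symmetric signs, and let $H$ be a nonnegative symmetric matrix with $\|H\|_{op}<1/2$. Then $\mathbb Ee^{z^\top Hz}\le\exp\{\mathrm{tr}H/(1-2\|H\|_{op})\}$.*

*Proof.* For a standard Gaussian vector $\zeta$,
$$\mathbb Ee^{z^\top Hz}=\mathbb Ee^{\sqrt2\,\zeta^\top H^{1/2}z}\le\mathbb Ee^{\zeta^\top H\zeta}=\det(I-2H)^{-1/2}.$$
Conclude with $-\log(1-y)\le y/(1-y)$. □

In the last lemma, the first bound is the usual Gaussian concentration inequality. The second is an exponential form of the idea behind the second order Poincaré inequalities of Chatterjee (2009).

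**Lemma A.4.** *Let $\zeta$ be a standard Gaussian vector and $F\in\mathcal C^2$, with $|\nabla F|\le C_1$ and $\|\nabla^2F\|_{op}\le C_2$. Then*
$$\log\mathbb Ee^{F(\zeta)}\le\mathbb EF(\zeta)+\min\Big\{\frac{C_1^2}2,\ \frac{\mathrm{Var}\,F(\zeta)}2+C_2C_1^2\Big\}.$$

*Proof.* Define
$$\Theta(y)=\int_0^1\big\langle\nabla F(y),\ \mathbb E\nabla F(ay+\sqrt{1-a^2}\,\zeta)\big\rangle\,da .$$
This function is bounded by $C_1^2$ and is $2C_1C_2$-Lipschitz. Let $\mathbb E_t$ denote expectation under the Gaussian law tilted by $e^{tF}$. The Gaussian covariance identity (Bobkov et al. (2001)) gives $\mathbb E\Theta=\mathrm{Var}\,F$ and
$$\frac d{dt}\log\mathbb Ee^{tF}=\mathbb EF+t\,\mathbb E_t\Theta .$$
The first bound follows by integrating over $t\in[0,1]$.

By the logarithmic Sobolev inequality, the tilted law has relative entropy at most $t^2C_1^2/2$. By Talagrand's transport inequality, its Wasserstein distance to the Gaussian law is then at most $tC_1$ (see Ledoux (2001) for both). Hence $\mathbb E_t\Theta\le\mathrm{Var}\,F+2tC_2C_1^2$, and integration gives the second bound. □
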